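# Ackermannian window sizes in online mode estimation for jump linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed by the mode estimator of Schuurmans and Patrinos for noise-free jump linear systems. This estimator lengthens its observation window whenever the data fail to identify a prescribed number of consecutive modes. For inputs with a continuously distributed dither, we show that the window is bounded uniformly over initial states and mode sequences if and only if no periodic mode sequence stays ambiguous. The largest finite window grows like the Ackermann function of the state dimension: for two modes, our upper and lower bounds match up to a constant factor in its argument. On the single-input systems that give the lower bound, the window almost surely reaches this size for every initial state, every controller and every positive transition matrix. The same lower bound holds for the worst-case delay of any error-free mode observer. Deciding uniform boundedness for rational matrices is Ackermann-complete. Under weak mode observability, by contrast, the window is at most a tower of exponentials.

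## I. Introduction

### A. Background and Motivation

To learn the transition probabilities of a Markov jump linear system from its outputs, one may first identify individual mode transitions and then count them. Mode observers do this from a window of recent measurements, whose length is traditionally fixed by an offline search over mode sequences.

Schuurmans and Patrinos [1] replace this search by a simple online rule. The window grows by one step unless all mode sequences that explain the data agree on $n_c$ consecutive positions. They prove that the window stays bounded under discerning inputs if the system is *weakly mode observable*, and they argue that this is a minimal requirement for mode estimation.

Their first numerical example suggests that the rule does more. That system fails the test for weak mode observability at every index up to 15, yet its window settles at 3. The rule indeed asks for less than weak mode observability does, since the identified positions may depend on the true mode sequence.

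We therefore ask exactly when the rule has finite memory, and how large that memory can be.

### B. Related work

Under a dwell-time assumption, mode observability reduces to a small number of rank tests [2], [3]. For arbitrary switching, Babaali and Egerstedt introduced controlled discernibility [4] and proved that pathwise observability is decidable, with an explicit bound on its index [5]. The latter property concerns recovery of the state when the modes are known.

Notions in which only a fixed central part of the mode sequence is recovered were developed in [6]–[8], and the analysis in [1] rests on them. Other work estimates the pathwise observability index from data [9], or decides observability under data losses through periodic witnesses [10]. To our knowledge, the sufficient condition of [1] is the only available result on the adaptive window, and no lower bound has been given.

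Ackermannian complexity is familiar in verification. It arises for polynomial automata [11] and safety metric temporal logic [12], and in upper bounds for polynomial programs with equality guards [13]. Those results concern other models, but we borrow the descending-chain viewpoint of [11], [13].

Our upper bound also uses two standard tools: the unavoidability of Zimin patterns [14], [15], and length bounds for lexicographically decreasing sequences [16]. Our lower bound follows the idea of Stockmeyer's yardstick construction [17], in which short counters are used to build long ones; see also [15]. The additional difficulty here is that a window may begin anywhere and a competing explanation may start from any state. No initialization can therefore be assumed.

### C. Contributions

We consider exact measurements and dithered inputs. Let $N^\star$ be the least bound on the window that is valid for all initial states and all switching behavior. For $n$ states and $d$ modes, we prove the following.

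1. $N^\star$ is infinite exactly when there is a periodic witness. Otherwise, it obeys an explicit Ackermannian bound that depends only on $n$, $d$ and $n_c$ (Theorem 1).
2. For fixed $n_c$, there are systems with two modes, one input and $O(k)$ states for which $\mathrm{Ack}(k)\le N^\star<\infty$. On these systems, every error-free observer must at times leave $\mathrm{Ack}(k)$ consecutive modes unidentified (Theorem 2).
3. Deciding whether $N^\star<\infty$ for rational matrices is Ackermann-complete (Theorem 3).

Weak mode observability bounds $N^\star$ by a tower of height $O(n)$ (Proposition 2), so for large $k$ our examples lie outside that class. The guarantee of [1] thus extends to a strictly larger, exactly characterized class. That class admits neither a primitive recursive window bound nor a primitive recursive membership test.

### D. Notation

We write $[a,b]$ for an interval of integers and $x_{[a,b]}=(x_a,\dots,x_b)$. Finite sequences are treated as words: $|w|$ is the length, juxtaposition is concatenation, and a *factor* is a contiguous subsequence. A *periodic word* is a periodic sequence indexed by $\mathbb Z$. The $j$th iterate of a function $f$ is $f^j$.

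For $m\ge1$, let
$$F_0(m)=m+1,\qquad F_{j+1}(m)=F_j^m(m),\qquad \mathrm{Ack}(k)=F_k(k).$$
Thus $F_1(m)=2m$, $F_2(m)=m2^m$, and $F_3$ grows like a tower of exponentials. The value $F_j(m)$ exceeds $m$ and is nondecreasing in $j$ and $m$. The function $\mathrm{Ack}$ eventually exceeds every primitive recursive function.

## II. Preliminaries and problem statement

Consider the system
$$x_{t+1}=A_{\theta_t}x_t+B_{\theta_t}u_t,\qquad y_t=C_{\theta_t}x_t,\tag{1}$$
where $x_t\in\mathbb R^n$ and $(\theta_t)$ is a Markov chain on a set $W$ of $d$ modes. A *path* is a nonempty finite word over $W$. Along a path $\theta\in W^{N+1}$, the initial state $x$ and the input $u=u_{[0,N]}$ produce the outputs
$$y_{[0,N]}=Y(\theta,x,u)=\mathcal O(\theta)x+G(\theta)u,$$
which defines the matrices $\mathcal O(\theta)$ and $G(\theta)$. The last input has no effect on these outputs and is included for convenience.

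### A. Window size selection

Fix $n_c\ge1$. The choice $n_c=2$ corresponds to identifying transitions. The rule of [1, Sec. III-B] starts from $N_0=0$ and forms, at time $t$, the set
$$\Theta_t=\{\theta\in W^{N_t+1}\mid \exists x:\ y_{[t-N_t,t]}=Y(\theta,x,u_{[t-N_t,t]})\}.$$
Its test *succeeds* if all paths in $\Theta_t$ agree on some $n_c$ consecutive positions in $[0,N_t-1]$. In particular, we count windows with $N_t<n_c$ as failures. The update is
$$N_{t+1}=\begin{cases}N_t&\text{if the test succeeds},\\ N_t+1&\text{otherwise.}\end{cases}\tag{2}$$

The system is *weakly mode observable* if there are $N,\alpha,\omega\in\mathbb N$ with $\alpha+\omega<N$ and the following property. Whenever $\theta,\theta'\in W^{N+1}$ differ somewhere in $[\alpha,N-\omega]$, almost every $u$ satisfies $Y(\theta,x,u)\ne Y(\theta',x',u)$ for all $x,x'$.

Upper bounds on $N_t$ require some excitation.

**Assumption 1.** For every $t$, the conditional law of $u_t$ given $x_0$, the entire mode sequence and $u_{[0,t-1]}$ has a density.

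This holds for any causal controller to which an independent, nondegenerate Gaussian dither is added, as proposed in [1].

### B. The worst-case window

**Definition 1 (Opaque paths).** A path $\theta'$ *mimics* a path $\theta$ of the same length if for every $u$ there is an $x'$ with $Y(\theta',x',u)=Y(\theta,0,u)$. Equivalently,
$$\operatorname{im}\big(G(\theta)-G(\theta')\big)\subseteq\operatorname{im}\mathcal O(\theta').\tag{3}$$
A position of $\theta$ is *contested* if some mimic differs from $\theta$ there. A path $\theta\in W^{N+1}$ is *opaque* if any $n_c$ consecutive positions in $[0,N-1]$ include a contested one. We denote by $N^\star$ the supremum of the lengths of opaque paths.

Different positions may be contested by different mimics.

**Lemma 1.** If $\theta'$ mimics $\theta$, then $\theta'_{[a,b]}$ mimics $\theta_{[a,b]}$. Hence contested positions remain contested in factors, and factors of opaque paths are opaque.

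*Proof.* Extend an input on $[a,b]$ by zeros. Along $\theta$, the state at time $a$ is then zero. The state of the mimic at time $a$ serves as the required initial state. ∎

**Proposition 1.**

(i) Under Assumption 1, almost surely $N_t\le N^\star$ for all $t$.

(ii) If $x_0=0$ and the mode sequence begins with an opaque path of length $L$, then $N_L=L$, for any inputs.

*Proof.* Suppose that $\theta'$ does not mimic $\theta$. For every $x$, the set
$$\{u\mid \mathcal O(\theta)x+(G(\theta)-G(\theta'))u\in\operatorname{im}\mathcal O(\theta')\}$$
is then empty or a proper affine subspace. Condition on the modes and on the state at the start of a given window. By Assumption 1, almost surely every path consistent with that window mimics the true path. There are countably many windows, so this holds for all of them simultaneously. If $N_t=N^\star$, the true path on the window has length $N^\star+1$ and is not opaque, so the test succeeds. This proves (i).

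For (ii), all prefixes of the path are opaque and all their mimics are consistent with the data. By induction, the window at each time $t<L$ is $[0,t]$ and the test fails. ∎

Thus $N^\star$ is the least deterministic bound that holds almost surely for all initial states and all Markov chains.

**Remark 1.** The recursive implementation in [1, Algorithm 1] stores a subset of $\Theta_t$ that contains the restrictions of all paths consistent with the entire record. Proposition 1 and Theorem 2 below hold, with the same proofs, if the test uses any such subset.

## III. Upper bounds on the window size

We first attach to each mimic a pair of subspaces that determines how it can be continued. We then show that a sufficiently long opaque path contains a part that can be repeated indefinitely.

### A. Concatenation of mimics

A *type* is a pair $(K,R)$ of subspaces $K\subseteq R\subseteq\mathbb R^{2n}$. Its *rank* is
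$$\dim K+2n-\dim(R/K)\in[0,4n].$$
We write $(K,R)\preceq(K',R')$ if $K\subseteq K'$ and $R'\subseteq R+K'$. Two types $(K_1,R_1)$ and $(K_2,R_2)$ are *compatible* if
$$R_1+R_2\subseteq K_1+K_2.\tag{4}$$

**Lemma 2.** The relation $\preceq$ is a partial order, along which the rank is strictly increasing. Compatibility is preserved when either type is replaced by a larger one.

*Proof.* Reflexivity and transitivity are immediate. If $(K,R)\preceq(K',R')$, then $\dim K\le\dim K'$ and
$$\dim(R'/K')\le\dim((R+K')/K')\le\dim(R/K).$$
So the rank does not decrease. Equal ranks force $K=K'$, and then $R'\subseteq R$ with equal dimensions. This gives strict monotonicity and antisymmetry.

Finally, if (4) holds and $(K_2,R_2)\preceq(K',R')$, then $R_1+R'\subseteq R_1+R_2+K'\subseteq K_1+K'$. ∎

View two paths $\theta,\theta'$ of length $L$ as one word $p$ over $W^2$. A *matching trajectory* of $p$ is a sequence $\bar x_t=(x_t,x'_t)$, $t\in[0,L]$, whose components follow $\theta$ and $\theta'$ under a common input and have equal outputs on $[0,L-1]$. It is *grounded* if $x_0=0$. Then $\theta'$ mimics $\theta$ exactly when every input has a grounded matching trajectory. In that case we call $p$ a *mimic pair*.

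A mimic pair has two types $\tau^\pm(p)=(K^\pm(p),R^\pm(p))$:

- $R^+(p)$ consists of the initial points $\bar x_0$ of all matching trajectories.
- $R^-(p)$ consists of the final points $\bar x_L$ of all grounded matching trajectories.
- $K^+(p)$ and $K^-(p)$ are defined in the same way, using only the zero input.

**Lemma 3.** Let $q$ and $p$ be mimic pairs.

(i) $qp$ is a mimic pair if and only if $\tau^-(q)$ and $\tau^+(p)$ are compatible.

(ii) In that case, $\tau^+(qp)\preceq\tau^+(q)$ and $\tau^-(qp)\preceq\tau^-(p)$.

*Proof.* For a fixed input on $q$, the final points of grounded matching trajectories form a nonempty coset of $K^-(q)$. The union of these cosets is $R^-(q)$. Likewise, each input on $p$ gives a nonempty coset of $K^+(p)$ of initial points, and their union is $R^+(p)$. The word $qp$ is a mimic pair exactly when every coset of the first kind meets every coset of the second kind. This is (4).

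For (ii), restriction gives $K^+(qp)\subseteq K^+(q)$. Let $\bar x\in R^+(q)$ correspond to an input $u$. Extend $u$ by zeros and take a matching trajectory of $qp$ for this input. Its initial point lies in $R^+(qp)$ and differs from $\bar x$ by an element of $K^+(q)$. This proves the first inequality.

For the second, consider a grounded matching trajectory of $qp$ whose input vanishes on $q$. It restricts to a grounded one of $p$. Hence $K^-(qp)\subseteq K^-(p)$. Prefixing inputs on $p$ by zeros gives $R^-(p)\subseteq R^-(qp)+K^-(p)$, as before. ∎

### B. Periodic witnesses

For a path $w$, let $\mathcal T^\pm(w)$ be the set of maximal elements of
$$\{\tau^\pm(w,w')\mid w'\text{ mimics }w\}.$$
Let $\nu^\pm(w)\in\mathbb N^{4n+1}$ count the elements of $\mathcal T^\pm(w)$ of each rank, starting with the highest rank. We compare these vectors lexicographically.

**Lemma 4.** We have $\nu^+(wv)\le\nu^+(w)$, with equality only if $\mathcal T^+(wv)=\mathcal T^+(w)$. The same holds for $\nu^-(vw)$ and $\nu^-(w)$.

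*Proof.* By Lemmas 1 and 3(ii), every element of $\mathcal T^+(wv)$ lies below an element of $\mathcal T^+(w)$. Suppose that the two sets differ, and let $j$ be the highest rank at which they do.

An element of $\mathcal T^+(wv)\setminus\mathcal T^+(w)$ of rank $j$ would lie strictly below an element of $\mathcal T^+(w)$. The latter has higher rank, so it also belongs to $\mathcal T^+(wv)$, contradicting maximality. Hence the count at rank $j$ strictly decreases. The proof for $\nu^-$ is identical. ∎

**Lemma 5.** Let $\phi,\pi,\psi$ be paths with
$$\mathcal T^-(\phi\pi)=\mathcal T^-(\phi),\qquad \mathcal T^+(\pi\psi)=\mathcal T^+(\psi).\tag{5}$$
If a position of $\pi$ is contested in $\phi\pi\psi$, then for every $j\ge1$, each copy of that position is contested in $\pi^j$.

*Proof.* Consider a mimic pair $(w\psi,w'\psi')$ with $|w|=|w'|\ge1$. By (5), there is a mimic $v'$ of $\pi\psi$ with $\tau^+(\psi,\psi')\preceq\tau^+(\pi\psi,v')$. By Lemmas 2 and 3(i), $w'v'$ mimics $w\pi\psi$.

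We can therefore insert $\pi$ before the final $\psi$ while keeping the preceding part of the mimic. Symmetrically, we can insert $\pi$ after the initial $\phi$ while keeping the following part.

Start from a mimic of $\phi\pi\psi$ that contests the given position. Insert any number of copies of $\pi$ on either side, and apply Lemma 1. ∎

**Theorem 1.** For any system (1), $N^\star=\infty$ if and only if there is a path $\pi$ all of whose powers are opaque. If there is no such path, then
$$N^\star\le F_{4n+5}(2d+2n_c).\tag{6}$$

*Proof.* Such a path clearly gives $N^\star=\infty$. It remains to prove (6) when none exists.

Put $L_0=2d+2n_c$ and $L_{i+1}=F_3(L_i)$. For $m\ge2$, we have $F_3(m)\ge F_2(F_2(m))\ge m(m^m+1)$. Therefore
$$L_{i+1}\ge L_i\big((2d)^{L_i}+1\big).\tag{7}$$

Let $\theta$ be opaque with $|\theta|>L_0$, and let $J$ be maximal with $L_J<|\theta|$. Mark the contested positions among the first $L_J$ positions of $\theta$. This gives a word over $2d$ letters in which any $n_c$ consecutive positions include a mark. By (7) and Lemma 8 in the Appendix, it has factors $z_0,\dots,z_J$ such that, as marked words,
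$$|z_0|=L_0,\qquad |z_i|\le L_i,\qquad z_{i+1}=z_iv_iz_i.$$

We will choose splittings $z_i=\phi_i\psi_i$, with $|\phi_i|,|\psi_i|\ge n_c$, for which the vectors
$$\nu_i=\nu^-(\phi_i)+\nu^+(\psi_i)$$
strictly decrease. Split $z_0$ in half. Given the splitting of $z_i$, put $\pi=\psi_iv_i\phi_i$, so that $z_{i+1}=\phi_i\pi\psi_i$.

Suppose that (5) holds for $\phi_i,\pi,\psi_i$. The marked positions of $\pi$ are contested in $z_{i+1}$ by Lemma 1. By Lemma 5, their copies are contested in every $\pi^j$. Any $n_c$ consecutive positions of $\pi^j$ lie within a copy of $\pi$ or within a copy of $\phi_i\psi_i=z_i$, so they include a mark. All powers of $\pi$ are then opaque, contrary to assumption.

So one of the equalities in (5) fails. If the first fails, split $z_{i+1}$ as $(\phi_i\pi,\psi_i)$. Otherwise, split it as $(\phi_i,\pi\psi_i)$. Since $\phi_i\pi$ ends with $\phi_i$ and $\pi\psi_i$ begins with $\psi_i$, Lemma 4 gives $\nu_{i+1}<\nu_i$.

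The entries of $\nu_i$ are at most $2d^{L_i}<L_{i+1}=F_3^i(L_1)$. Lemma 9 in the Appendix now yields
$$|\theta|\le L_{J+1}\le F_3^{J+1}(L_1)\le F_{4n+4}(F_3(L_0))\le F_{4n+5}(L_0).\qquad∎$$

### C. Weakly mode observable systems

Under the assumption of [1], it suffices to follow one mimic at a time, which gives a much smaller bound.

**Proposition 2.** Let $T_0=1$ and $T_{i+1}=T_i(d^{2T_i}+1)$. If (1) is weakly mode observable, then $N^\star\le2T_{4n+1}+n_c$.

*Proof.* Suppose that the paths of a mimic pair differ at a position with at least $T_{4n+1}$ positions on either side. Apply Lemma 8 over the alphabet $W^2$ to the part on the right. By Lemma 3(ii), the resulting factors satisfy
$$\tau^+(z_0)\succeq\dots\succeq\tau^+(z_{4n+1}).$$
There are only $4n+1$ ranks, so $\tau^+(z_i)=\tau^+(z_iv_iz_i)$ for some $i$.

Truncate the pair after an occurrence of $z_i$ in the right part. By Lemma 3(i), the final $z_i$ can be replaced by $z_iv_iz_i$ any number of times. The same argument with $\tau^-$ applies on the left. We obtain mimic pairs that differ arbitrarily far from both ends, contradicting weak mode observability.

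Hence every position at distance at least $T_{4n+1}$ from both ends of a path is uncontested, and the bound follows. ∎

## IV. A matching lower bound

We prove the lower bound in a form that applies to every observer.

**Definition 2 (Concealment).** A path $\sigma$ *conceals its last $J$ modes*, where $J\le|\sigma|$, if the following holds for every path $\theta$ ending with $\sigma$. For each of the last $J$ positions, some path $\theta'$ differs from $\theta$ at that position, coincides with $\theta$ before the suffix $\sigma$, and satisfies
$$Y(\theta',x,u)=Y(\theta,x,u)\qquad\text{for all }x,u.$$

By Lemma 1, the last $J$ modes of such a path form an opaque path, so $N^\star\ge J$.

### A. From register programs to jump linear systems

**Definition 3 (Checker).** A *checker* with $\rho$ registers and $m$ tests consists of a finite alphabet $\Gamma$, a finite set of guesses $\Delta$, a vector $\xi^0\in\mathbb Z^\rho$, and integer affine maps
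$$U_{\gamma,\delta}:\mathbb Z^\rho\to\mathbb Z^\rho,\qquad V_{\gamma,\delta}:\mathbb Z^\rho\to\mathbb Z^m\qquad(\gamma\in\Gamma,\ \delta\in\Delta).$$
It *accepts* $\gamma_1\cdots\gamma_J$ if there are guesses $\delta_i$ such that, with $\xi^i=U_{\gamma_i,\delta_i}(\xi^{i-1})$, we have $V_{\gamma_i,\delta_i}(\xi^{i-1})=0$ for all $i$. A finite or infinite word is *valid* if all its finite factors are accepted.

We will describe checkers by lists of affine assignments and equality tests that depend on the current letter and guess. A finite control can be included by storing its state in one register, guessing that state, and testing the guess.

In the next construction, the true path spells a word over $\Gamma$. At regular intervals, a mimic can deviate only by starting a copy of the checker, whose tests appear in the output. Opacity therefore requires acceptance from every starting point.

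**Proposition 3.** Fix $n_c$. From a checker one can compute, in primitive recursive time, a system (1) with two modes, one input, $m+2$ outputs, integer matrices and $n\le c_1(\rho+1)$. The constant $c_1$ depends only on $|\Gamma|$, $|\Delta|$ and $n_c$. The system has the following properties.

(i) If the checker has no valid periodic word, then $N^\star<\infty$.

(ii) If it has a valid word of length $J\ge1$, then some path conceals its last $J$ modes.

*Proof.* **Step 1: the code.** Take $W=\{0,1\}$ and $\mu=n_c+3$. Assign to the pairs $(\gamma,\delta)$ distinct nonempty words $\beta_{\gamma,\delta}$ of equal length, each a concatenation of the blocks $01$ and $10$.

A *codeword* for $(\gamma,\delta)$ consists of a header followed by a flag. The header is $1\,0^\mu\,1\,\beta_{\gamma,\delta}$ or its bitwise complement. The flag is $0^{n_c}$ or $1^{n_c}$. A codeword with flag $1^{n_c}$ is a *launch*. Let $\ell$ be the common length of the codewords.

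In a concatenation of codewords, each header contributes one run of equal bits of length exactly $\mu$. All other runs have length at most $n_c+2$. Hence a codeword can occur in such a concatenation only at an aligned position.

Call a word of length $2\ell$ a *block*. A block is *regular* if it is a factor of a concatenation of codewords. Give each block $v$ an integer label $g(v)$, using pairwise distinct values as follows:

- one value for each irregular block;
- for each $\gamma$, one value shared by all regular blocks that end with a codeword for some $(\gamma,\delta)$;
- one value shared by all remaining regular blocks.

**Step 2: the system.** Put $\lambda=2\ell-1$ and $v_t=\theta_{[t-\lambda,t]}$. For an affine map $U(\xi)=U'\xi+b$, write $U(\xi,w)=U'\xi+bw$.

For $t\ge\lambda$, consider a state $\zeta_t=(\xi_t,w_t)\in\mathbb R^{\rho+1}$ and an output with three parts. The first part is
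$$y^{(1)}_t=g(v_t)\,u_{t-\lambda}.$$
The update and the other two parts are as follows.

| Block $v_t$ | $\zeta_{t+1}$ | $y^{(2)}_t$ | $y^{(3)}_t$ |
|---|---|---|---|
| irregular | $0$ | $0$ | $0$ |
| regular, not ending with a codeword | $\zeta_t$ | $0$ | $0$ |
| regular, ending with a codeword for $(\gamma,\delta)$ with flag $0^{n_c}$ | $(U_{\gamma,\delta}(\zeta_t),w_t)$ | $V_{\gamma,\delta}(\zeta_t)$ | $0$ |
| regular, ending with a launch | $(\xi^0,1)\,u_{t-\lambda}$ | $0$ | $w_t$ |

Lemma 10 in the Appendix gives a system (1) with $n\le2^\lambda(\rho+3)$ that obeys these equations for all $t\ge\lambda$, from every initial state. Moreover, $\zeta_\lambda=0$ if $x_0=0$.

**Step 3: proof of (i).** Suppose that $N^\star=\infty$. By Theorem 1, there is a periodic mode sequence all of whose finite factors are opaque. Apply the input $u\equiv1$. The output $y^{(1)}$ shows that corresponding blocks of a path and of any of its mimics have equal labels.

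All $2\ell>n_c$ positions of an irregular block are therefore uncontested, so the periodic sequence has only regular blocks. A regular block contains a codeword, and one that begins or ends with a codeword consists of two codewords. The sequence is thus a concatenation of codewords, and it spells a periodic word over $\Gamma$.

Consider a factor $\theta=\kappa_1\cdots\kappa_J$ made of $J\ge3$ of these codewords, with letters $\gamma_1,\dots,\gamma_J$. Every mimic of $\theta$ has only regular blocks. For $t\ge\lambda$, it completes codewords at the same times as $\theta$, and with the same letters.

If the periodic sequence contained a launch, we could choose $\theta$ with two launches among $\kappa_2,\dots,\kappa_{J-1}$. At the end of the second one, $y^{(3)}=1$. Every mimic must then complete a launch at that time. The $n_c$ positions of this flag would be uncontested, which is a contradiction.

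So there are no launches, and $y^{(2)}$ and $y^{(3)}$ vanish along $\theta$. By opacity, some mimic differs from $\theta$ in the flag of $\kappa_2$. This mimic completes a launch at time $\lambda$. Its state $\zeta_{\lambda+1}$ is therefore $(\xi^0,1)$, whatever its initial state was.

Since $y^{(3)}=0$, the mimic does not launch again. Since $y^{(2)}=0$, its subsequent guesses make the checker accept $\gamma_3\cdots\gamma_J$. The factor was arbitrary, so the periodic word over $\Gamma$ is valid. This proves (i).

**Step 4: proof of (ii).** Let $\gamma_1\cdots\gamma_J$ be valid. Let $\kappa_i$ be a codeword with letter $\gamma_i$, an arbitrary guess, an uncomplemented header and flag $0^{n_c}$. Put $\kappa_0=\kappa_1$ and
$$\sigma=0^{2\ell}\kappa_0\kappa_0\kappa_1\cdots\kappa_J.$$

Consider any path ending with $\sigma$, any initial state and any input. The irregular block $0^{2\ell}$ resets $\zeta$ to zero. By the run lengths noted in Step 1, the only codewords in $\sigma$ are the displayed ones. Hence $\zeta$, $y^{(2)}$ and $y^{(3)}$ remain zero after the reset.

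Fix $i\in[1,J]$. Complement every bit of $\kappa_i$, which turns it into a launch with the same letter. In $\kappa_{i+1},\dots,\kappa_J$, substitute guesses with which the checker accepts $\gamma_{i+1}\cdots\gamma_J$.

All affected blocks lie in the part after $0^{2\ell}$. They remain regular and keep their labels, so $y^{(1)}$ is unchanged. At the launch, $y^{(3)}=w_t=0$. Afterwards, $\zeta$ is a fixed scalar multiple of $(\xi,1)$, where $\xi$ follows the accepting run. Hence $y^{(2)}=0$.

We have changed every position of $\kappa_i$ and no output. Thus $\sigma$ conceals its last $J\ell\ge J$ modes. ∎

### B. Slow clocks

We now need a checker that has very long valid words but no valid periodic word.

A *level-$j$ letter* is a list of pairs of bits $(a^j,b^j),\dots,(a^0,b^0)$. We regard $a^j$ as an incoming clock tick and $b^j$ as an outgoing one. Deleting the first pair gives a level-$(j-1)$ letter.

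The checker $\mathcal C_0$ has one register $\mathsf p$, initially zero. If $b^0=1$, it sets $\mathsf p=0$. If $(a^0,b^0)=(1,0)$, it tests $\mathsf p=0$ and then sets $\mathsf p=1$. Otherwise, it does nothing.

For $j\ge1$, the checker $\mathcal C_j$ has the registers of $\mathcal C_{j-1}$ and five new ones, initially $\mathsf p=\mathsf s=\mathsf c=\mathsf r=0$ and $\mathsf f=1$. It processes a level-$j$ letter as follows.

1. If $a^{j-1}=0$, test $\mathsf p=0$. In either case, then set $\mathsf p\leftarrow\max\{a^j,b^{j-1}\}$.
2. Test $b^j=a^jb^{j-1}$.
3. Guess $\delta\in\{0,1\}$. In this order, set $\mathsf s\leftarrow\mathsf s+\delta$, $\mathsf c\leftarrow\mathsf c+\mathsf s$ and $\mathsf r\leftarrow\mathsf r+\mathsf f$.
4. If $a^j=1$, test $\mathsf s=1$ and $\mathsf c=\mathsf r$, and then set $\mathsf s,\mathsf c,\mathsf f$ to zero.
5. If $\delta=1$, let $\mathcal C_{j-1}$ process the letter with its first pair deleted.

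Informally, incoming ticks of period $M$ arrange the word into $M$ interleaved rows. Each row is a clock of level $j-1$ and drives the next row. One run of the checker inspects only one row, but validity requires acceptance from every starting point, so all rows are inspected.

The resulting periods are given by
$$h_0(M)=2M,\qquad h_{j+1}(M)=M\,h_j^M(1).\tag{8}$$

**Lemma 6.** For every $j\ge0$, the following hold.

(i) If a valid periodic word of $\mathcal C_j$ has a letter with $a^j=1$, then it has a letter with $b^j=1$.

(ii) For every $M\ge1$, there is a valid word, indexed by $\mathbb Z$, in which $a^j_t=1$ exactly when $M\mid t$, and $b^j_t=1$ exactly when $h_j(M)\mid t$.

*Proof.* For $j=0$, two incoming ticks in a word without outgoing ticks cause a failed test, which gives (i). The word prescribed in (ii) has an outgoing tick between any two letters $(1,0)$, so it is valid. Now let $j\ge1$ and argue by induction.

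(i) Cut the word into *columns* after each letter with $a^j=1$. The *depth* of a letter is its position counted from the end of its column, so the last letter has depth 1.

Take an accepting run on a factor that starts at depth $i$ and stops at the end of a column. From the end of the first, possibly partial, column onwards, $\mathsf r=i$. In each column, the test $\mathsf s=1$ forces exactly one guess $\delta=1$. At the end of the column, $\mathsf c$ is the depth of that guess. So the guess occurs at depth $i$ in every column.

Starting at the first letter of a column shows that column lengths are nondecreasing. By periodicity, they all equal some $M$.

Let *row $i$* be the periodic level-$(j-1)$ word formed by the $i$th letters of the columns, counted from their beginnings. Every finite factor of a row is the word passed to $\mathcal C_{j-1}$ in one of the runs just considered. Hence all rows are valid.

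Instruction 1 gives $a^{j-1}_{t+1}\ge\max\{a^j_t,b^{j-1}_t\}$ for all $t$. So row 1 has incoming ticks, and an outgoing tick in row $i<M$ forces an incoming tick in row $i+1$. Applying the induction hypothesis $M$ times gives an outgoing tick in row $M$. By instruction 2, that letter has $b^j=1$.

(ii) Put $M_1=1$ and $M_{i+1}=h_{j-1}(M_i)$. Let $w^{(i)}$ be the level-$(j-1)$ word given by the induction hypothesis for the period $M_i$. For $q\in\mathbb Z$ and $i\in[1,M]$, place the letter $w^{(i)}_q$ at position $(q-1)M+i$. Complete it by setting $a^j=1$ exactly when $i=M$, and $b^j=a^jb^{j-1}$.

Outgoing ticks then occur exactly at the multiples of $MM_{M+1}=h_j(M)$. The test in instruction 1 succeeds, because row 1 has an incoming tick at every letter and the outgoing ticks of row $i$ are the incoming ticks of row $i+1$. The test in instruction 2 succeeds by construction.

On any factor, guess $\delta=1$ precisely in the row of its first letter. The tests in instruction 4 then succeed, and $\mathcal C_{j-1}$ receives a factor of a valid word. ∎

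Forbidding outgoing ticks at the top level, while requiring frequent incoming ones, gives the checker we need.

**Lemma 7.** There is an absolute constant $c_0$ with the following property. For every $k\ge1$, some checker with five letters, at most $c_0$ guesses, at most $c_0$ tests and at most $c_0k$ registers has a valid word of length $\mathrm{Ack}(k)$ and no valid periodic word.

*Proof.* See Appendix B. ∎

### C. Window size and complexity

**Theorem 2.** For each $n_c\ge1$ there is a constant $c$ with the following property. For every $k\ge1$, there is a system (1) with two modes, one input, at most $c$ outputs, integer matrices and $n\le ck$, such that:

(i) $\mathrm{Ack}(k)\le N^\star<\infty$;

(ii) some path $\sigma$ conceals its last $\mathrm{Ack}(k)$ modes;

(iii) if all transition probabilities are positive, then for every initial state and any inputs, $\lim_t N_t\ge\mathrm{Ack}(k)$ almost surely. Under Assumption 1, this limit is almost surely finite.

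*Proof.* Statements (i) and (ii) follow from Lemma 7 and Proposition 3.

For (iii), the path $\sigma$ occurs almost surely. Let an occurrence end at time $e$, and put $s=e+1-\mathrm{Ack}(k)$. By (ii), the test fails on every window $[s,t]$ with $t\le e$. By (2), the left endpoint $t-N_t$ advances by one when the test succeeds and stays fixed otherwise. It therefore cannot have passed $s$ by time $e+1$, and $N_{e+1}\ge\mathrm{Ack}(k)$. Finiteness follows from Proposition 1. ∎

Statement (ii) concerns all observers. The alternative paths produce the same outputs, so a causal controller applies the same inputs along them. At the end of $\sigma$, an observer that never announces a wrong mode cannot yet have announced any of the last $\mathrm{Ack}(k)$ modes. This remains true if it has unlimited memory and knows $x_0$ and all modes preceding $\sigma$.

**Corollary 1.** Let $n_c\in\{1,2\}$. There is a constant $c$ such that, for $n\ge c$, the largest finite value $\bar N(n)$ of $N^\star$ among two-mode systems with at most $n$ states satisfies
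$$\mathrm{Ack}(\lfloor n/c\rfloor)\le\bar N(n)\le\mathrm{Ack}(4n+5).$$
For any other fixed $n_c$, the same holds for all sufficiently large $n$.

*Proof.* Combine Theorems 1 and 2, using $4+2n_c\le4n+5$. ∎

**Remark 2.** Instability plays no role in Theorem 2. Replacing each $A_i$ by $\epsilon A_i$, with $\epsilon>0$, corresponds to scaling $x_t,y_t$ by $\epsilon^t$ and $u_t$ by $\epsilon^{t+1}$. This preserves mimics and concealment. With rational entries, we may therefore require $\|A_i\|\le1/2$.

**Remark 3.** The constant $c$ is large and has not been optimized. For a fixed positive transition matrix, the probability of $\sigma$ is exponentially small in its length. Theorem 2 thus limits worst-case and asymptotic guarantees, and it does not predict the behavior of short simulations.

The class ACK consists of the problems decidable in time $\mathrm{Ack}(p(s))$, where $s$ is the input size and $p$ is primitive recursive. Completeness refers to primitive recursive many-one reductions. An ACK-complete problem has no algorithm with primitive recursive running time [18].

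**Theorem 3.** For each fixed $n_c$, deciding whether a system (1) with rational matrices satisfies $N^\star<\infty$ is ACK-complete. Hardness holds for two modes and one input.

*Proof.* Let $L$ be the right-hand side of (6). By Theorem 1 and Lemma 1, $N^\star=\infty$ exactly when some path of length $L+1$ is opaque. Using (3), this can be checked in time elementary in $L$ and the input size. The problem is therefore in ACK.

For hardness, take a deterministic Turing machine that decides a given problem in time $T=\mathrm{Ack}(p(s))$, where $p(s)\ge s$. We use the standard reduction to Post's correspondence problem [19, proof of Thm. 5.15]. It computes, in polynomial time, pairs of words $(r_i,r'_i)$, $i\in[1,q]$, over $\{1,2\}$. A *solution* is a nonempty sequence of indices with $r_{i_1}\cdots r_{i_J}=r'_{i_1}\cdots r'_{i_J}$. There is no solution if the machine rejects. If it accepts, there is a solution with $J=O(T^2)$, which spells out the computation.

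Choose $k=p(s)+O(1)$ so that $\mathrm{Ack}(k)$ exceeds this bound on $J$. Let $r_0=r'_0$ be empty, and attach an index in $[0,q]$ to each level-$k$ letter. Define a checker that does the following.

- It runs $\mathcal C_k$ and rejects any four consecutive letters with $a^k=0$, using the watchdog of Appendix B.
- After the first letter with $b^k=1$, it accumulates the base-3 values of the two concatenated words in two registers. These updates are affine.
- At each later letter with $b^k=1$, after this update, it tests that the index is nonzero and that the two registers are equal. It then clears both.

By Lemma 6(i), a valid periodic word has outgoing ticks. The nonzero indices after one tick, up to and including the next, then form a solution. So if the machine rejects, Proposition 3(i) gives $N^\star<\infty$.

If the machine accepts, pad a solution on the left with zeros to length $h_k(4)$. This is possible by Lemma 11 in the Appendix. Repeat the padded solution between the outgoing ticks of the word in Lemma 6(ii) with $M=4$. The result is an infinite valid word, so Proposition 3(ii) gives $N^\star=\infty$.

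The reduction is primitive recursive, and ACK is closed under complement. ∎

## V. Illustrative examples

### A. Finite memory without weak mode observability

The first example of [1, Sec. V-A] has
$$A_1=\begin{bmatrix}0.45&0\\0&0.4\end{bmatrix},\quad A_2=\begin{bmatrix}0.25&-0.2\\0.04&0.4\end{bmatrix},\quad B=\begin{bmatrix}0.3\\0.4\end{bmatrix},\quad C=\begin{bmatrix}2&1\end{bmatrix},$$
with $B$ and $C$ common to both modes.

Both $A_i$ are invertible. For any path, input and position $t$, some initial state therefore gives $x_t=0$. Changing $\theta_t$ then changes no output. So the system is not weakly mode observable at any index.

From the zero state, however, $y_0=0$ and $y_1=CBu_0$. Both pairs $(A_i,C)$ are observable, so a mimic of length at least two must also start from zero. The coefficient of $u_{t-1}$ in $y_{t+1}$ is $CA_{\theta_t}B$, which equals $0.43$ in mode 1 and $0.162$ in mode 2. Hence no interior position of a path is contested. The first and last modes have no effect on the outputs, so those two positions are contested.

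It follows that $N^\star=n_c+1$. For $n_c=2$, this is the value 3 observed numerically in [1].

### B. Randomly drawn initial states

Decidability in Theorem 3 depends on taking the worst case over initial states. Given integer $3\times3$ matrices $M_1,\dots,M_q$, take modes $(i,b)\in[1,q]\times\{1,2\}$ and
$$\xi_{t+1}=M_i\xi_t,\qquad \eta_{t+1}=i\,u_t,\qquad y_t=(\xi_t,\ b\,\xi_t,\ \eta_t).$$
Under Assumption 1, the component $i$ is almost surely identified one step later. The component $b$ is identified exactly when $\xi_t\ne0$.

Let the initial state be standard Gaussian and independent of the modes, and let all transition probabilities be positive. If no product of the $M_i$ vanishes, then almost surely $N_t\le n_c$ for all $t$. Otherwise, $\xi_t$ almost surely becomes zero and $N_t\to\infty$. Whether some product vanishes is undecidable [20]. So is almost sure boundedness of the window under this particular initial distribution.

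## VI. Conclusion

We have characterized when the adaptive window of [1] is uniformly bounded under dithered inputs, and shown that its largest finite size is Ackermannian in the state dimension. The lower bound reflects missing information in the outputs, so a different error-free estimator cannot remove the corresponding delay. Two questions remain open: the best constant in Corollary 1, and whether the lower bound persists with a single output.

## Appendix

### A. Technical lemmas and auxiliary results

Lemmas 8 and 9 are versions of standard facts; see [14], [15] and [16], respectively. Lemma 10 is the usual lifting of a system with finite mode memory.

**Lemma 8.** Let $L_0,L_1,\dots$ be positive integers with $L_{i+1}\ge L_i(D^{L_i}+1)$. Every word of length at least $L_J$ over $D$ letters has factors $z_0,\dots,z_J$ with $|z_0|=L_0$, $|z_i|\le L_i$ and $z_{i+1}=z_iv_iz_i$, for possibly empty words $v_i$.

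*Proof.* The case $J=0$ is trivial. A word of length $L_{J+1}$ contains $D^{L_J}+1$ disjoint factors of length $L_J$, two of which are equal. By induction, these two contain the same $z_J$. Let $z_{J+1}$ extend from the beginning of the first copy of $z_J$ to the end of the second. ∎

**Lemma 9.** Let $m\ge1$, and let $\nu_0>\dots>\nu_{J-1}$ be lexicographically decreasing in $\mathbb N^q$. If all entries of $\nu_i$ are less than $F_3^i(m)$ for each $i$, then $F_3^J(m)\le F_{q+3}(m)$.

*Proof.* If $q=0$, then $J\le1$ and the claim holds. In dimension $q+1$, the first entry is nonincreasing and less than $m$. The sequence thus splits into at most $m$ stretches with constant first entry.

Consider a stretch of length $J'$ that starts at index $i$. Deleting the first entry and applying the induction hypothesis gives $F_3^{i+J'}(m)\le F_{q+3}(F_3^i(m))$. Composing these inequalities gives $F_3^J(m)\le F_{q+3}^m(m)=F_{q+4}(m)$. ∎

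**Lemma 10.** Let $\lambda\ge1$, and let $\mathsf A(v),\mathsf B(v),\mathsf C(v),\mathsf D(v)$ be integer matrices indexed by $v\in\{0,1\}^{\lambda+1}$, for a state of dimension $r$ and a scalar input. There is a two-mode system (1), with integer matrices and $n\le2^\lambda(r+2)$, with the following property. Every trajectory determines vectors $\zeta_t\in\mathbb R^r$ such that, for $t\ge\lambda$ and $v_t=\theta_{[t-\lambda,t]}$,
$$\zeta_{t+1}=\mathsf A(v_t)\zeta_t+\mathsf B(v_t)u_{t-\lambda},\qquad y_t=\mathsf C(v_t)\zeta_t+\mathsf D(v_t)u_{t-\lambda}.$$
If $x_0=0$, then $\zeta_\lambda=0$.

*Proof.* The state consists of scalars $\eta^v$ for binary words with $1\le|v|\le\lambda$, and of vectors $\zeta^v\in\mathbb R^r$ for $|v|=\lambda$. For the empty word, interpret $\eta^v_t$ as $u_t$.

In mode $i$, set $\eta^{vi}_{t+1}=\eta^v_t$ for $|v|<\lambda$, and set the other scalars to zero. Further, put
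$$\zeta^{v'}_{t+1}=\sum_{v:\ vi\text{ ends with }v'}\big(\mathsf A(vi)\zeta^v_t+\mathsf B(vi)\eta^v_t\big),\qquad y_t=\sum_v\big(\mathsf C(vi)\zeta^v_t+\mathsf D(vi)\eta^v_t\big),$$
where $v$ ranges over the words of length $\lambda$.

By induction on $t$, the components $\eta^v_t$ and $\zeta^v_t$ vanish unless the last $\min\{t,|v|\}$ letters of $v$ are the most recent modes. For $t\ge\lambda$, only $v=\theta_{[t-\lambda,t-1]}$ therefore contributes to the sums, and $\eta^v_t=u_{t-\lambda}$. Take $\zeta_t=\zeta^v_t$ for this $v$.

If $x_0=0$, then $\eta^v_t=0$ for $|v|=\lambda$ and $t<\lambda$. Hence $\zeta_\lambda=0$. ∎

**Lemma 11.** For $k\ge1$, we have $h_k(4)\ge2\,\mathrm{Ack}(k)$.

*Proof.* By induction from (8), each $h_j$ is increasing and satisfies $h_j(M)\ge2M$. We claim that $h_j(2M)\ge2F_{j+1}(M)$ for $M\ge1$. This is an equality for $j=0$. If it holds for $j$, then
$$h_{j+1}(2M)\ge h_j^M\big(h_j^M(1)\big)\ge h_j^M(2M)\ge2F_{j+1}^M(M)=2F_{j+2}(M),$$
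where we used $h_j^M(1)\ge2^M\ge2M$.

Since $F_{j+1}(2)=F_j(F_j(2))>F_j(2)$, we have $F_k(2)\ge k$. Therefore $h_k(4)\ge2F_k(F_k(2))\ge2F_k(k)$. ∎

### B. Deferred proofs

*Proof of Lemma 7.* A *watchdog* of size $q$ has registers $\mathsf w_1,\dots,\mathsf w_q$, initially zero, and a designated set of letters. On a designated letter, it clears its registers. On any other letter, it tests $\mathsf w_q=0$ and sets
$$(\mathsf w_1,\dots,\mathsf w_q)\leftarrow(1,\mathsf w_1,\dots,\mathsf w_{q-1}).$$
It rejects exactly the words that contain $q+1$ consecutive letters outside the designated set.

Let $\mathcal C$ run $\mathcal C_k$, test $b^k=0$ at every letter, and run a watchdog of size 3 whose designated letters are those with $a^k=1$. By Lemma 6(i), $\mathcal C$ has no valid periodic word. In the word of Lemma 6(ii) with $M=4$, the positions $[1,h_k(4)-1]$ form a valid word of $\mathcal C$. Its length is at least $\mathrm{Ack}(k)$, by Lemma 11.

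It remains to make the numbers of letters, guesses and tests independent of $k$. Use the five symbols in $\{0,1\}^2\cup\{\#\}$, and write each level-$k$ letter as
$$\#\,(a^k,b^k)\,(a^{k-1},b^{k-1})\cdots(a^0,b^0).$$

The new checker runs a watchdog of size $k+1$ whose designated symbol is $\#$. Apart from this, it waits for the first $\#$. From then on, it uses one counter to test that consecutive symbols $\#$ are separated by exactly $k+1$ pairs, and it simulates $\mathcal C$.

For the simulation, the five-register groups of levels $k,\dots,1$ are arranged in a ring, with level $k$ initially in front. The finite control stores the previous symbol and a bit *active*. The checker acts as follows.

- On a pair that follows $\#$, it tests $b^k=0$, updates the watchdog of size 3, and sets *active* to 1.
- On a pair that follows a pair, it does the following if *active* is 1. It applies instructions 1–4 to the front group, with the previous pair as $(a^j,b^j)$ and the current pair as $(a^{j-1},b^{j-1})$, and it sets *active* to $\delta$. Whatever the value of *active*, it then rotates the ring by one group.
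- On a symbol $\#$ that follows a pair, it applies $\mathcal C_0$ to that pair if *active* is 1.

After a complete letter, the ring has been rotated $k$ times and is back in its original arrangement. The checker has then performed exactly one step of $\mathcal C$. It has $O(k)$ registers, and its numbers of control states, guesses and tests are bounded by an absolute constant.

A valid periodic word of the new checker contains $\#$, by the watchdog. By the counter test, it encodes a periodic sequence of level-$k$ letters. Considering factors that begin and end with $\#$ shows that this sequence is valid for $\mathcal C$, which is impossible.

Conversely, the encoding of a valid word of $\mathcal C$ is valid. On any of its factors, the checker skips at most $k+1$ pairs and then follows an accepting run of $\mathcal C$. This gives a valid word of length at least $\mathrm{Ack}(k)$, which we truncate. ∎
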